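# A Theory of Instance Optimal Sample Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification turns $n$ draws from an unknown distribution into a larger data set that passes for genuine. Its worst case rates are known for many families of distributions. Axelrod, Garg, Sharan and Valiant asked how closely one amplifier can match, on every discrete distribution, an oracle that knows the distribution up to relabelling. We answer this question up to logarithmic factors. On the distributions to which the oracle can add $M=n^\beta$ samples, the best single amplifier adds $\min\{M^{4/3}n^{-1/6},\,M,\,n^{5/6}\}$. Instance optimality is therefore possible exactly when $1/2\le\beta\le5/6$. For $\beta<1/8$, no single amplifier can add even one sample.

## 1 Introduction

A data set can be enlarged before its distribution can be learnt. Given $n$ draws from a distribution on at most $k$ symbols, one can add of order $n/\sqrt k$ samples without being detected by a verifier who knows the distribution, and this is optimal in the worst case [1]. There are now sharp rates for many statistical families [2], lower bounds for algebraic classes [3], and applications to estimation [6]. Worst case rates, however, say little about any particular distribution.

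$$
n\text{ samples}\ \longrightarrow\ \boxed{\text{Amplifier}}\ \longrightarrow\ n+m\text{ samples}\ \longrightarrow\ \boxed{\text{Verifier}}
$$

The paper that introduced amplification [1] posed the problem of *instance optimality*. An oracle knows the list of probabilities, but not which symbol carries which. To what extent can one amplifier perform as well as this oracle on every distribution? The authors suggested Good–Turing estimation as a way forward.

We give what is, to our knowledge, the first answer (theorem 1). It has four regimes. In one of them a smoothed Good–Turing estimator matches the oracle up to logarithms. In the other three every amplifier loses a polynomial factor, which we determine. Our amplifiers run in polynomial time, while our impossibility results hold for arbitrary Markov kernels.

## 2 Notation and Preliminaries

Throughout, $p$ is a distribution on the infinite alphabet $\mathbb N$, and $\lambda_i=np_i$ is the *rate* of symbol $i$. We put $L=\log n$ and $\pi(c;r)=e^{-r}r^c/c!$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, except that in the impossibility results constants may depend on $\beta$. *With high probability* means with probability $1-o(1)$ as $n\to\infty$, uniformly in $p$.

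An *amplifier adding $m$ samples* is a Markov kernel $K$ from $\mathbb N^n$ to $\mathbb N^{n+m}$. Its *error* on $p$ is the total variation distance between $K\circ p^n$ and $p^{n+m}$. As in [1], it succeeds if its error is at most $1/3$.

A *relabelling* of $p$ is its image under an injection $\mathbb N\to\mathbb N$. Using permutations gives the same definitions below, since an injection agrees with some permutation on any given finite set.

**Definition.** $\mathcal A(n,M)$ is the set of $p$ for which some amplifier adding $M$ samples succeeds on every relabelling of $p$. We write $m^*(n,M)$ for the largest $m$ such that a *single* amplifier adding $m$ samples succeeds on all of $\mathcal A(n,M)$.

Instance optimality asks that $m^*(n,M)$ be comparable to $M$. An amplifier can discard outputs and can pass additional inputs through unchanged. Hence $\mathcal A(n,M)\subseteq\mathcal A(n',M')$ whenever $n'\ge n$ and $M'\le M$.

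## 3 Competing with the Oracle

**Theorem 1.** *Let $g=\min\{M^{4/3}n^{-1/6},\,M,\,n^{5/6}\}$.*

1. *For every $M\ge1$, a polynomial time amplifier depending only on $n$ and $M$ adds $\lfloor g/L^{11}\rfloor$ samples with error $o(1)$, uniformly on $\mathcal A(n,M)$.*
2. *Fix $\beta>0$ and let $M=\lfloor n^\beta\rfloor$. Then $m^*(n,M)\lesssim L^2(1+g)$. If $\beta<1/8$, then $m^*(n,M)=0$ for all large $n$.*

All proofs are in section 8. The theorem gives $1+m^*(n,\lfloor n^\beta\rfloor)=n^{\gamma+o(1)}$, where $\gamma$ is as follows.

| Oracle exponent $\beta$ | $(0,1/8]$ | $[1/8,1/2]$ | $[1/2,5/6]$ | $[5/6,\infty)$ |
|---|---|---|---|---|
| Best single exponent $\gamma$ | $0$ | $(8\beta-1)/6$ | $\beta$ | $5/6$ |

### 3.1 Link to Deficiency

The least possible amplification error is Le Cam's deficiency of $n$ observations relative to $n+m$ [10, 11]. If it is small, the extra observations are of little help in any decision problem with bounded loss. This principle yields the lower bounds of [2].

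We also need it for our *positive* results, because the hypothesis $p\in\mathcal A(n,M)$ does not say how the oracle works. Applying the principle to the task of recovering the hidden labelling turns that hypothesis into structural information about $p$.

### 3.2 Link to Competitive Estimation

The same oracle is a standard benchmark in distribution estimation [12, 14]. Han, Niles-Weed, Shen and Wu [8] attain the optimal regret $n^{-2/3}$ in KL divergence, up to logarithms. That rate is the source of our exponent $5/6$.

Their result does not directly give an amplifier. A bound on $\mathrm{KL}(p\|Q)$ permits $Q$ to produce symbols that are implausible under $p$, and the verifier notices these. We need a bound on $\chi^2(Q\|p)$. The loss for $\beta<1/2$ arises because such a bound can be unattainable.

## 4 Amplification Without the Oracle

### 4.1 Hiding New Samples

Our amplifiers estimate a distribution $Q$ from the first $n-s$ samples, and hide draws from $Q$ among the last $s$. The first part is output unchanged. This scheme and its $\chi^2$ analysis are from [1, 2]. We use a truncated form. For $Q\ll p$ define

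$$
\eta_s(Q)=\inf_{\Gamma\subseteq\mathbb N}\Big\{Q(\Gamma)+\sqrt{\operatorname{Var}_{i\sim p}\big(\mathbf 1_{i\notin\Gamma}\,Q_i/p_i\big)/s}\Big\}\ \le\ \sqrt{\chi^2(Q\|p)/s}.
$$

**Lemma 2.** *Insert $m$ independent draws from $Q$, one at a time and at uniformly random positions, among the last $s$ samples. The resulting amplifier has error at most $\mathbb E\min\{1,m\,\eta_s(Q)\}$.*

We always compute $Q$ from a Poisson number of samples from the first part, so that the counts $N_i$ are independent. If the first part is too short, or if a normalizing constant vanishes, we let $Q$ be the point mass at the first sample. These events will have probability $o(1)$.

### 4.2 Well Covered Distributions

We first show that an oracle that can amplify can also learn. Let $B$ be any set of symbols with $p_i\ge1/n$. Consider the prior that permutes the probabilities on $B$ uniformly at random, and let $q$ be its posterior mean given a sample.

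**Theorem 3.** *Let $M\le n^{5/6}$ and $p\in\mathcal A(n,M)$. For a sample from $p$ of size at least $n+\lceil L\rceil M$,*

$$
\mathbb E\big[\mathrm{KL}(p\|q)+p(\text{unseen symbols})\big]\lesssim nL/M^2 .
$$

We next compete with $q$ without knowing $p$. Put $\tau=L^{-2}$, $s=\lfloor\tau n\rfloor$ and $n_-=(1-2\tau)n$. Use counts $N_i\sim\mathrm{Poi}(r_i)$ with $r_i=n_-p_i$. Define knots by

$$
c_0=1,\qquad c_{b+1}=c_b+h_b,\qquad h_b=\begin{cases}1&c_b<L^2,\\ \lceil\sqrt{c_b/L}\,\rceil&c_b\ge L^2.\end{cases}
$$

For $b\ge1$, let $w_b$ be the piecewise linear tent supported on $[c_{b-1},c_{b+1}]$ with $w_b(c_b)=1$. At integers, $\sum_bw_b(c)=\mathbf 1_{c\ge2}$. Let

$$
J_b=\{r\ge0:|\sqrt r-\sqrt{c_b}|\le4\sqrt L\},
$$

and let $z_b$ be the point of $J_b$ closest to

$$
\frac{\sum_iN_i\,w_b(N_i-1)}{\sum_iw_b(N_i)} .
$$

For small counts this ratio is the Good–Turing estimate [7]. Finally, set $\hat r_i=\sum_bw_b(N_i)z_b$ and $Q_i=\hat r_i/\sum_j\hat r_j$.

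**Theorem 4.** *Let $\sqrt n\,L^4\le M\le n^{5/6}$ and $p\in\mathcal A(n,M)$. With high probability $\chi^2(Q\|p)\lesssim L^6n/M^2$, and hence $\eta_s(Q)\lesssim L^4/M$.*

This estimator does not depend on $M$.

### 4.3 Sparsely Covered Distributions

When $M\le\sqrt n$, almost every observed symbol may be a singleton. Take $s=\lceil n/2\rceil$ and $N_i\sim\mathrm{Poi}(\lambda_i/4)$. For $c=1,2,3$ put

$$
S_c=\sum_iN_i\mathbf 1_{N_i\ge c},\qquad Q^{(c)}_i=N_i\mathbf 1_{N_i\ge c}/S_c .
$$

We choose among these three distributions as follows:

$$
Q=\begin{cases}Q^{(1)}&\text{if }S_3<M^2/L,\\ Q^{(2)}&\text{if }S_3\ge M^2/L\text{ and }S_2\ge M^{4/3}n^{1/3},\\ Q^{(3)}&\text{otherwise.}\end{cases}
$$

**Theorem 5.** *Let $n^{1/8}\le M\le\sqrt n$ and $p\in\mathcal A(n,M)$. With high probability $\eta_s(Q)\lesssim L^5n^{1/6}M^{-4/3}$.*

In the last two cases the data certify that the choice is safe. In the first case there are too few triples for the oracle to be hiding its samples among them. It must be repeating singletons, so we can do the same.

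## 5 Limits on Instance Optimality

For sparse distributions, the obstacle is that the data need not reveal which symbols are safe to repeat.

**Theorem 6.** *Let $0<\beta<1/2$ and $M=\lfloor n^\beta\rfloor$. For large $n$ there are $p,p'\in\mathcal A(n,M)$ such that an amplifier succeeding on all relabellings of both adds $O(L^2(1+M^{4/3}n^{-1/6}))$ samples. If $\beta<1/8$, it adds none.*

We make the pair indistinguishable by moment matching, as in lower bounds for testing symmetric properties [13, 15].

For large $M$ the obstacle is different. There is room for nearly $n^{1/3}$ well separated probabilities, which the oracle knows exactly and a single amplifier must estimate.

**Theorem 7.** *Let $\beta\ge1/2$ and $M=\lfloor n^\beta\rfloor$. Then $m^*(n,M)\lesssim L\min\{M,n^{5/6}\}$.*

## 6 Illustrations

**A Nearly Saturated Alphabet.** Let $p$ be uniform on $k=\lceil3n/(2L)\rceil$ symbols. In $(1-\tau)n$ draws, a fraction of order $n^{-2/3}$ of them goes unseen. Lemma 2, with $Q$ uniform on the observed symbols, gives $p\in\mathcal A(n,\lfloor n^{5/6}/L^2\rfloor)$. By theorem 4, our amplifier adds $n^{5/6-o(1)}$ samples without being told that $p$ is uniform. The worst case guarantee $n/\sqrt k$ is only $n^{1/2+o(1)}$.

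**One Heavy Symbol.** Following an example in [1], give one symbol mass $1/2$ and spread the rest over a huge set. Resampling from the empirical distribution repeats a rare symbol and is detected. Both $Q^{(2)}$ and $Q^{(3)}$ select the heavy symbol, and add of order $\sqrt n$ samples.

**Conflicting Distributions.** At $\beta=1/4$, both distributions in theorem 6 produce about $n^{2/3}$ doubletons, $n^{1/2}$ triples and $n^{1/3}$ quadruples. For one it is safe to repeat about $n^{1/3}$ singletons. For the other it is safe to repeat about $n^{1/4}$ doubletons. A single amplifier does essentially no better than repeating $n^{1/6}$ triples.

## 7 Conclusion

We have determined how much an amplifier loses by not knowing a discrete distribution up to relabelling. The loss is polylogarithmic when the oracle adds between $n^{1/2}$ and $n^{5/6}$ samples, and polynomial at every exponent outside that range. We have not optimized the logarithmic factors. The case of a known finite alphabet, where an amplifier may usefully output unseen symbols, is not covered here.

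## 8 Additional Material

### 8.1 Background on Counts

For $\Gamma\subseteq\mathbb N$, let $f_c(\Gamma)$ and $f_{>c}(\Gamma)$ be the numbers of symbols of $\Gamma$ occurring exactly $c$ times and more than $c$ times in a sample. Their Poisson means are $\mu_c(\Gamma)=\sum_{i\in\Gamma}\pi(c;\lambda_i)$ and $\mu_{>c}(\Gamma)=\sum_{j>c}\mu_j(\Gamma)$. We omit $\Gamma$ when it is $\mathbb N$. Put

$$
e_c=\sum_{j>c}(j-c)f_j,\qquad T_c=\sum_i\lambda_i\min\{1,\lambda_i\}^{c-1}.
$$

The sample size equals $f_{>0}+\dots+f_{>c-1}+e_c$. We use three standard facts, whose ingredients can be found in [5].

**(F1)** If $N$ is Poisson or binomial with mean $r$, then $\Pr(|\sqrt N-\sqrt r|\ge x)\le2e^{-x^2}$. This follows from the Chernoff bound and

$$
D(c,r):=c\log(c/r)-c+r\ge(\sqrt c-\sqrt r)^2 .
$$

**(F2)** In a sample of size $n$, any one of the counts $f_c(\Gamma)$, $f_{>c}(\Gamma)$ with $c\ge1$ is within $O(\sqrt{\mu L}+L)$ of its Poisson mean $\mu$, except with probability $n^{-5}$. To see this, apply Bernstein's inequality to a Poisson sample and condition on its size being $n$, an event of probability at least $1/(3\sqrt n)$.

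Moreover $\Pr(\mathrm{Poi}(x\lambda)>c)\le x^{c+1}\Pr(\mathrm{Poi}(\lambda)>c)$ for $x\ge1$. So for $c\in\{1,2\}$ and $\mu=\mu_{>c}(\Gamma)$, a sample of size $n+m\le2n$ satisfies, with high probability,

$$
f_{>c}(\Gamma)\le(1+7m/n)\mu+O(\sqrt{\mu L}+L).\tag{1}
$$

**(F3)** Let $c\in\{2,3\}$. Adding one draw to a sample of size at most $2n$ raises $e_c$ by one with probability $O(T_{c+1}/n)$, and otherwise leaves it unchanged. So $\mathbb Ee_c$ grows by $O(T_{c+1}/n)$ per draw, and the Efron–Stein inequality gives $\operatorname{Var}e_c\lesssim T_{c+1}$.

### 8.2 Background on Blind Choices

The *pattern* of a sample $X\sim p^n$ is the partition of its positions into blocks of equal symbols. A choice of blocks, and hence of observed symbols, is *blind* if it depends only on the pattern and on independent randomness. Given the pattern, the symbols occupying blocks of equal size are exchangeable.

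Let $K$ add $m\le n$ samples and succeed on every relabelling of $p$. Choose a finite set $F$ with $p(F)\ge1-n^{-3}$, and an integer $U\ge n^3|F|+n$ with $F\subseteq\{1,\dots,U\}$. Let $\phi$ be a uniformly random permutation of $\{1,\dots,U\}$, and define $Z=\phi^{-1}(K(\phi(X)))$.

**Lemma 8.** *The law of $Z$ is within $1/3$ of $p^{n+m}$. Outside an event of probability $o(1)$, the multiplicities in $Z$ of the symbols of $X$ are chosen by a blind rule that depends only on $K$ and $U$. If $p^{n+m}(\mathcal E)=1-o(1)$, then*

$$
\Pr(Z\in\mathcal E\text{ and every symbol of }Z\text{ occurs in }X)\ge2/3-o(1).
$$

*Proof.* The first claim follows by averaging over $\phi$. When $X\in F^n$, the input $\phi(X)$ is the pattern of $X$ with uniformly random distinct labels on its blocks. This proves the second claim.

Given $X$, $\phi(X)$ and the output of $K$, a label absent from $\phi(X)$ is sent into $F$ by $\phi^{-1}$ with probability at most $|F|/(U-n)\le n^{-3}$. Applying the first claim to $\mathcal E\cap F^{n+m}$ proves the third. ∎

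The next lemma says that a blind rule cannot enlarge the set of frequent symbols without admitting its share of rare ones.

**Lemma 9.** *Let $c\in\{1,2\}$, $t\le1$ and $\Gamma=\{i:\lambda_i\le t\}$, and suppose $\mu_c(\Gamma)\ge L^2$. Put $a=\mu_c(\Gamma)/\mu_c$ and $\mu=\mu_{>c}(\Gamma)$. Let $A$ be a blindly chosen set of symbols, each occurring at least $c$ times in $X$, and let $h=|A|-f_{>c}$. With high probability, either $h<0$ or*

$$
|A\cap\Gamma|\ge\mu+ah/4-O\big(L^2(1+\sqrt\mu)\big).
$$

*Proof.* Condition on the pattern, the independent randomness, and all the numbers $f_j(\Gamma)$. Let $A_j$ be the part of $A$ with count $j$. Put $b_j=f_j(\Gamma)/f_j$, with $0/0=0$.

By exchangeability, $|A\cap\Gamma|$ is a sum of independent hypergeometric variables, with mean $\nu=\sum_j|A_j|b_j$. Since $|A_c|=h+\sum_{j>c}(f_j-|A_j|)$,

$$
\begin{aligned}
\nu&=f_{>c}(\Gamma)+b_ch+\sum_{j>c}(f_j-|A_j|)(b_c-b_j)\\
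&\ge f_{>c}(\Gamma)+b_ch-\sum_{j>c}\big(f_j(\Gamma)-b_cf_j\big)_+ .
\end{aligned}
$$

Except with probability $n/\lfloor L\rfloor!$, no symbol of $\Gamma$ occurs more than $L$ times, so only $j\le L$ contribute. Assume also that the bounds of (F2) hold for these counts. Then $b_c\ge(1-\delta)a$, where $\delta=O(\sqrt{L/\mu_c(\Gamma)})\le1/2$.

The ratios $a_j=\mu_j(\Gamma)/\mu_j$ are nonincreasing in $j$, because $\pi(j+1;\lambda)/\pi(j;\lambda)$ increases with $\lambda$. Therefore, for $j>c$,

$$
f_j(\Gamma)-b_cf_j\le f_j(\Gamma)-(1-\delta)a_jf_j\le\delta\mu_j(\Gamma)+O\Big(\sqrt{L\mu_j(\Gamma)}+a_j\sqrt{L\mu_j}+L\Big).
$$

As $\mu_j(\Gamma)\le\mu_c(\Gamma)$ and $a_j^2\mu_j\le\mu_j(\Gamma)\le\mu$, the right side is $O(\sqrt{L\mu}+L)$. For $h\ge0$ we obtain

$$
\nu\ge\mu+ah/2-O\big(L^2(1+\sqrt\mu)\big).
$$

Chernoff bounds hold for sampling without replacement [9], so with high probability $|A\cap\Gamma|\ge\nu-O(\sqrt{\nu L})$. This deviation is at most $(\nu-\mu)_+/2+O(\sqrt{\mu L}+L)$, which gives the claim. ∎

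### 8.3 Proofs of the Results in the Main Text

#### 8.3.1 Proof of Lemma 2

Fix $Q$. Inserting one draw among $s$ genuine samples gives the density $\frac1{s+1}\sum_jQ(x_j)/p(x_j)$ with respect to $p^{s+1}$. Split each summand according to whether $x_j\in\Gamma$. The first part has mean absolute deviation at most $2Q(\Gamma)$. That of the second part is at most its standard deviation. So one insertion has error at most $\eta_s(Q)$.

Kernels contract total variation and $\eta_s$ is nonincreasing in $s$. By the triangle inequality, $m$ insertions have error at most $m\eta_s(Q)$. Now average over the first part of the sample and the randomness used to compute $Q$. ∎

#### 8.3.2 Proof of Theorem 3

Take a finite $F\supseteq B$ with $p(F)\ge1-1/n$. Identify the alphabet with $\mathbb N\times\{0,1\}$ and place $p$ on $\mathbb N\times\{0\}$. Let $\Omega$ be the finite group generated by the permutations of $B$ in the first coordinate and the swaps $(i,0)\leftrightarrow(i,1)$ for $i\in F$. Draw $\omega$ uniformly from $\Omega$, and draw $X_1,X_2,\dots$ from the corresponding relabelling.

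Let $\ell_s$ be the log posterior probability of the true $\omega$ given $X^s=(X_1,\dots,X_s)$. By symmetry, the law of the process $(\ell_s)$ does not depend on $\omega$, so we compute it at the identity. If $X_{s+1}=(i,0)$, Bayes' rule gives

$$
y:=\ell_{s+1}-\ell_s=\log(p_i/q_i)+\log2\cdot\mathbf 1\{i\in F\text{ is unseen in }X^s\}.
$$

Consequently

$$
R_s:=\mathbb Ey=\mathbb E\,\mathrm{KL}(p\|q)+\log2\cdot\mathbb E\,p(\text{unseen symbols of }F).
$$

This is the Bayes excess risk of prediction under log loss, so it is nonincreasing in $s$.

On $B$ both $p_i$ and $q_i$ lie in $[1/n,1]$, and elsewhere they agree. So $|y|\le\log(2n)$. Also $\mathbb Ee^{-y}\le1$. The inequality $e^{-y}-1+y\ge y^2/(2+|y|)$ now gives $\mathbb Ey^2\lesssim LR_s$. Since $\ell_s$ is symmetric in the samples, the Efron–Stein inequality yields

$$
\operatorname{Var}\ell_s\lesssim sLR_{s-1}.\tag{2}
$$

Let $n\le s\le2n-M$. Use the oracle to amplify $X^s$ to a sequence $Z$ of length $s+M$. Let $\tilde\ell$ be the log posterior of $\omega$ computed as though $Z$ were genuine, using the prior if $Z$ has probability zero.

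Given $X^s$, the variables $Z$ and $\omega$ are independent, so $\mathbb Ee^{\tilde\ell-\ell_s}\le1$. Thus $\tilde\ell\le\ell_s+3$ with probability at least $0.95$. This is the usual information spectrum argument [16]. On the other hand, the law of $\tilde\ell$ is within $1/3$ of that of $\ell_{s+M}$. Chebyshev's inequality at five standard deviations, together with (2), gives

$$
MR_{s+M-1}\le\mathbb E\ell_{s+M}-\mathbb E\ell_s\le3+5\sqrt{\operatorname{Var}\ell_s}+5\sqrt{\operatorname{Var}\ell_{s+M}}\lesssim1+\sqrt{nLR_{s-1}} .
$$

Put $u_j=\max\{1,\,R_{n+jM-1}M^2/(nL)\}$. Then $u_{j+1}\le C\sqrt{u_j}$ and $u_0\le2n$, so $u_j\le C^2(2n)^{2^{-j}}$. Taking $j=\lceil L\rceil$ proves $R_s\lesssim nL/M^2$ for all $s\ge n+\lceil L\rceil M$. The mass outside $F$ contributes at most $1/n$. ∎

#### 8.3.3 Proof of Theorem 4

Put

$$
V=n^2L/M^2\ge Ln^{1/3},\qquad\theta_i=\sqrt{r_i},\qquad B=\{i:r_i\ge1\},\qquad\kappa=\frac{1+\tau}{1-2\tau}.
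$$

Say that $i$ is *near* $b$ if $r_i\in J_b$. Let $B_b$ consist of the symbols of $B$ near $b$, and let $k_b=\sum_{i\text{ near }b}\mathbb Ew_b(N_i)$.

There are $O(\sqrt L\,n^{1/3})$ knots below $n^{2/3}$. The $k_b$ of all larger knots sum to $O(n^{1/3})$, because the expected sample size is at most $n$. Hence

$$
\sum_b\min\{k_b,1\}\lesssim\sqrt L\,n^{1/3}\le V.\tag{3}
$$

**Step 1: comparing the two sample sizes.** Let $N_i^+\sim\mathrm{Poi}(\kappa r_i)$ be independent. If $c_b<L^2$, put $I_b=\{c_b\}$. Otherwise let $I_b$ consist of $h_b$ consecutive integers starting at $\lceil\kappa c_b\rceil$. These sets are disjoint. We claim that for $i$ near $b$,

$$
\pi(c;\kappa r_i)\asymp\pi(c_b;r_i)\quad(c\in I_b),\qquad\Pr(N_i^+\in I_b)\asymp\mathbb Ew_b(N_i).\tag{4}
$$

If $c_b<L^2$, then $w_b$ is the indicator of $c_b$, and the ratio in both comparisons is $\kappa^{c_b}e^{-(\kappa-1)r_i}\asymp1$.

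If $c_b\ge L^2$, use Stirling's formula $\pi(c;r)\asymp c^{-1/2}e^{-D(c,r)}$. We have $D(c_b,r_i)\lesssim L$ and $D(\kappa c_b,\kappa r_i)=\kappa D(c_b,r_i)$. For $|c-\kappa c_b|\le h_b$, the derivative of $D(c,\kappa r_i)$ in $c$ is $O(\sqrt{L/c_b})=O(1/h_b)$. So the exponent changes by $O(1)$. The same argument with $\kappa=1$ gives

$$
\pi(c;r_i)\asymp\pi(c_b;r_i)\qquad(c_{b-1}\le c\le c_{b+1},\ c_b\ge L^2).\tag{5}
$$

Both sides of the second comparison in (4) are thus of order $h_b\pi(c_b;r_i)$, which proves the claim.

**Step 2: symbols with similar counts have similar rates.** The counts $N^+$ come from a sample of size $\mathrm{Poi}((1+\tau)n)$. This size exceeds $n+\lceil L\rceil M$ except with probability $n^{-10}$. Put $y_i=\sqrt{n_-q_i}$, with $q$ computed from $N^+$. Theorem 3 and the inequality $\mathrm{KL}(p\|q)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ give

$$
\mathbb E\sum_{i\in B}(\theta_i-y_i)^2\lesssim V,\qquad\sum_ir_ie^{-\kappa r_i}\lesssim V.\tag{6}
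$$

Splitting at $r_i=10L$, the second bound implies

$$
\sum_{i\notin B}r_i\lesssim V,\qquad\mathbb E\sum_ir_i\mathbf 1_{N_i\le1}\lesssim LV.\tag{7}
$$

Fix $b$. For $i\in B_b$ let $\chi_i=\mathbf 1\{N_i^+\in I_b\}$ and $v_i=\mathbb E\chi_i$. Put $\chi=\sum_i\chi_i$, $v=\sum_iv_i$ and $E_b=\mathbb E\sum_i\chi_i(\theta_i-y_i)^2$. By (6), $\sum_bE_b\lesssim V$.

On the event $\chi_i\chi_j=1$, exchange the counts of $i$ and $j$. This exchanges $y_i$ and $y_j$ and preserves $\chi$. By (4) it changes the probability of the count vector by a bounded factor. Therefore, reading $0/0$ as $0$,

$$
\begin{aligned}
E_b&\ge\sum_{i<j}\mathbb E\,\frac{\chi_i\chi_j}{\chi}\big[(\theta_i-y_i)^2+(\theta_j-y_j)^2\big]\\
&\gtrsim\sum_{i<j}\mathbb E\,\frac{\chi_i\chi_j}{\chi}\big[(\theta_i-y_i)^2+(\theta_j-y_i)^2\big]\\
&\gtrsim\sum_{i<j}\frac{v_iv_j}{2+v}(\theta_i-\theta_j)^2=\frac v{2+v}\sum_iv_i(\theta_i-\bar\theta_b)^2 .
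\end{aligned}
$$

The third line uses independence and Jensen's inequality. Here $\bar\theta_b=\sum_iv_i\theta_i/v$, or $\sqrt{c_b}$ if $B_b$ is empty. When $v<1$, the last sum is $O(Lv)$ directly. Combining this with (3) and (4) gives

$$
\sum_b\sum_{i\text{ near }b}\mathbb Ew_b(N_i)\,(\theta_i-\bar\theta_b)^2\lesssim LV.\tag{8}
$$

In (8), the symbols outside $B$ contribute $O(L)\sum_{i\notin B}\Pr(N_i\ge2)\lesssim LV$, by (7).

**Step 3: the risk of the estimator.** With sums running over $i$ near $b$, put

$$
W_b=\sum_iw_b(N_i),\qquad\xi_b=\sum_i\big(N_iw_b(N_i-1)-r_iw_b(N_i)\big).
$$

For $N\sim\mathrm{Poi}(r)$ we have $\mathbb E[N\psi(N)]=r\,\mathbb E\psi(N+1)$. It follows that $Nw(N-1)-rw(N)$ has mean zero and variance

$$
r\,\mathbb Ew(N)^2+r^2\,\mathbb E\big(w(N+1)-w(N)\big)^2 .
$$

For $w=w_b$ with $c_b<L^2$, this equals $r(c_b+1+r)\pi(c_b;r)$. For $c_b\ge L^2$, the squared slopes of $w_b$ are $O(L^2/c_b)$ and (5) applies. In both cases $\mathbb E\xi_b^2\lesssim L^2c_bk_b$.

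Let $\mathcal G$ be the event that both of the following hold:

- $|\sqrt{N_i}-\theta_i|\le4\sqrt L-1$ for all $i$;
- $W_b\ge k_b/2$ whenever $k_b\ge24L$.

This event has high probability. For the first condition, use (F1) on $B$ and $\Pr(N_i\ge c)\le r_i/c!$ elsewhere. For the second, use the Chernoff bound. On $\mathcal G$, only symbols near $b$ enter the definition of $z_b$.

Define $\Delta=\sum_{i:r_i>0}(\hat r_i-r_i)^2/r_i$. By convexity,

$$
\Delta\le\sum_ir_i\mathbf 1_{N_i\le1}+\sum_b\sum_iw_b(N_i)(z_b-r_i)^2/r_i .
$$

On $\mathcal G$, a symbol $i\notin B$ contributes $O(L^2\mathbf 1_{N_i\ge2}/r_i)$ to the double sum. This has expectation $O(L^2r_i)$. For $i\in B_b$ we have $1/r_i\lesssim L/c_b$.

If $W_b>0$, the weighted mean $\bar r_b=\sum_iw_b(N_i)r_i/W_b$ lies in $J_b$, and the ratio defining $z_b$ equals $\bar r_b+\xi_b/W_b$. So on $\mathcal G$,

$$
\sum_iw_b(N_i)(z_b-r_i)^2\le\sum_iw_b(N_i)(r_i-\bar\theta_b^2)^2+\min\{\xi_b^2/W_b,\ W_b|J_b|^2\}.
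$$

Here $(r_i-\bar\theta_b^2)^2\lesssim Lc_b(\theta_i-\bar\theta_b)^2$ and $|J_b|^2\lesssim L^2c_b$. Use the first entry of the minimum when $k_b\ge24L$ and the second otherwise. Its expectation on $\mathcal G$ is then $O(L^3c_b\min\{k_b,1\})$. Summing with (3), (7) and (8) gives $\mathbb E[\Delta\mathbf 1_{\mathcal G}]\lesssim L^4V$.

**Step 4: normalization.** By Markov's inequality, with high probability $\Delta\le L^5V=o(n)$. Cauchy–Schwarz gives $|\sum_i\hat r_i-n_-|\le\sqrt{n_-\Delta}\le n_-/2$. Therefore

$$
\chi^2(Q\|p)=\Big(\frac{n_-}{\sum_i\hat r_i}\Big)^2\operatorname{Var}_{i\sim p}\frac{\hat r_i}{r_i}\le\frac{4\Delta}{n_-}\lesssim\frac{L^6n}{M^2}.\qquad∎
$$

#### 8.3.4 Proof of Theorem 5

We first show that when triples are scarce, an amplifiable distribution has little mass on very rare symbols.

**Lemma 10.** *Under the hypotheses of theorem 5, suppose that $T_3\le M^2/\sqrt L$. Then for every $t\ge M/n$, the set $\Gamma=\{i:\lambda_i\le t\}$ satisfies $p(\Gamma)\lesssim L^4nt/M^2$.*

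*Proof.* Since $M^2\le n$, we may assume $t\le1/200$. We may also assume $\mu_1(\Gamma)\ge L^2$, as otherwise $p(\Gamma)\le eL^2/n$.

Apply lemma 8 to the oracle, and mark statistics of $Z$ with primes. By (F3), the standard deviations of $e_2$ at sample sizes $n$ and $n+M$ are $o(M)$, as is the difference between its means. So with probability at least $2/3-o(1)$, the following all hold:

- $Z$ contains no new symbol;
- $e_2'\le e_2+M/2$;
- $Z$ satisfies (1) with $c=1$.

Now $f_{>0}+f_{>1}+e_2=n$, $f'_{>0}+f'_{>1}+e_2'=n+M$ and $f'_{>0}\le f_{>0}$. It follows that $f'_{>1}\ge f_{>1}+M/2$.

Apply lemma 9 with $c=1$ to the set of observed symbols that are repeated in $Z$. Here $h\ge M/2$, $a\ge p(\Gamma)/e$ and $\mu\le nt\,p(\Gamma)$. Comparing its conclusion with (1) gives

$$
\frac{Mp(\Gamma)}{8e}\le7tMp(\Gamma)+O\Big(L^2\big(1+\sqrt{nt\,p(\Gamma)}\big)\Big).
$$

Since $7/200<1/(8e)$, we get $p(\Gamma)\lesssim L^2/M+L^4nt/M^2$. The second term dominates because $t\ge M/n$. ∎

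We now prove the theorem. For $c\le3$, $S_c$ has mean $\asymp T_c$ and variance $O(T_c)$. For $c\in\{2,3\}$ we also have $\mathbb E\sum_iN_i^2\mathbf 1_{N_i\ge c}/\lambda_i\lesssim T_{c-1}$. Both statements follow by treating $\lambda_i\le1$ and $\lambda_i>1$ separately. For every set $\Gamma$,

$$
\eta_s(Q^{(c)})\le Q^{(c)}(\Gamma)+\frac1{S_c}\Big(2\sum_{i\notin\Gamma}N_i^2\mathbf 1_{N_i\ge c}/\lambda_i\Big)^{1/2}.\tag{9}
$$

By the inequalities of Chebyshev and Markov, with high probability $T_c\lesssim S_c+L$ for $c\le3$, and $\eta_s(Q^{(c)})\lesssim\sqrt{LT_{c-1}}/S_c$ for $c\in\{2,3\}$.

If $Q^{(2)}$ is selected, then $T_1=n$ gives $\eta_s\lesssim\sqrt L\,n^{1/6}M^{-4/3}$.

If $Q^{(3)}$ is selected, then $T_2\lesssim M^{4/3}n^{1/3}$ and $S_3\ge M^2/L$. So $\eta_s\lesssim L^{3/2}n^{1/6}M^{-4/3}$.

If $Q^{(1)}$ is selected, then $T_3\lesssim M^2/L$ and lemma 10 applies. Take $\Gamma=\{i:\lambda_i\le M/n\}$, which has mass $O(L^4/M)$. For each $t\ge M/n$, the lemma shows that $O(L^4n^2/M^2)$ symbols have rates in $(t,2t]$. So $O(L^5n^2/M^2)$ symbols lie outside $\Gamma$, and

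$$
\mathbb E\sum_{i\notin\Gamma}N_i^2/\lambda_i\lesssim L^5n^2/M^2+n .
$$

With high probability $S_1\gtrsim n$. Markov's inequality and (9) then give $\eta_s\lesssim L^5/M\le L^5n^{1/6}M^{-4/3}$ with high probability. ∎

#### 8.3.5 Proof of Theorem 6

**The two distributions.** Let $\rho=(C_0M^2/n)^{1/3}$, where the constant $C_0$ is chosen last. Then $\rho\to0$ polynomially, and $g\asymp\sqrt n\,\rho^2$. Fix $d\ge2$, depending on $\beta$, such that $n\rho^{d+2}\to0$. Define

$$
x_0=\rho,\qquad x_1=1,\qquad x_j=jR\ \ (2\le j\le d),\qquad v_j=\prod_{l\ne j}|x_j-x_l|^{-1}.
$$

The divided difference identity gives $\sum_j(-1)^jv_jx_j^r=0$ for $0\le r<d$. As $R$ grows, $v_0$ is of order $R^{1-d}$, while $v_j$ is of order $R^{-d}$ for $j\ge2$. Fix $R$ so that $v_0\ge0.95\sum_{j\text{ even}}v_j$ for all small $\rho$.

Class $j$ consists of $\lfloor\zeta v_jx_j^{-2}e^{2\rho x_j}\rfloor$ symbols of rate $\rho x_j$. We choose $\zeta$ so that the even classes have total probability one before rounding. Thus $\zeta\asymp n$. Class $0$ has $\asymp n/\rho^2$ symbols of rate $\rho^2$. Every other class has $\asymp n$ symbols of rate $\asymp\rho$.

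Let $p$ consist of the even classes, with one extra symbol taking the mass $O(\rho/n)$ lost in rounding. Let $p'$ consist of the odd classes, with the remaining mass $1-O(\rho)$ spread evenly over $n^5$ symbols that we call *dust*.

**Both are amplifiable.** We use lemma 2 and (9), which are unaffected by relabelling. The support of $p$ has size $O(n/\rho^2)$. So with probability at least $0.9$,

$$
\eta_s(Q^{(1)})\lesssim1/(\rho\sqrt n)=o(1/M).
$$

Under $p'$, with high probability no dust symbol is repeated and $S_2\gtrsim n\rho^2$. Take $\Gamma$ to be the dust. The sum in (9) for $c=2$ has mean $O(n\rho)$. So with probability at least $0.9$,

$$
\eta_s(Q^{(2)})\lesssim(n\rho^3)^{-1/2}=1/(\sqrt{C_0}\,M),
$$

with a constant independent of $C_0$. For large $C_0$, both distributions belong to $\mathcal A(n,M)$.

**Their patterns are indistinguishable.** Take a sample of size $\mathrm{Poi}(2n)$. The number of symbols seen in each class is binomial with success probability $o(1)$. A $\mathrm{Bin}(k,q)$ law is within $q$ of the Poisson law with the same mean [4]. So for either distribution, the vector $(f_c)_{c\ge1}$ is within $o(1)$ of a vector of independent Poisson variables with the same means.

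Class $j$ contributes $\zeta v_jx_j^{c-2}(2\rho)^c/c!+o(1)$ to the mean of $f_c$. The means under $p$ and $p'$ therefore agree up to $o(1)$ for $2\le c\le d+1$. Under both distributions, $\sum_{c\ge d+2}c\,\mathbb Ef_c=o(1)$. Since $\sum_cc\,\mathbb Ef_c=2n$, the means of $f_1$ also agree up to $o(1)$.

Given $(f_c)$, the pattern is uniformly distributed. Restricting to the first $n$ draws shows that the patterns of $p^n$ and $(p')^n$ are $o(1)$ apart in total variation.

**No amplifier serves both.** Suppose that $K$ adds $m$ samples and succeeds on all relabellings of $p$ and $p'$. By discarding outputs, it suffices to rule out $m=\lceil C_1L^2(1+g)\rceil$ for a large constant $C_1$, and $m=1$ when $\beta<1/8$.

Apply lemma 8 to both distributions with the same $U$. Let $\mathcal D$ be the event that some singleton of $X$ is repeated in $Z$. Its probabilities under $p$ and $p'$ differ by $o(1)$.

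Under $p'$, a blindly chosen singleton is dust with high probability, and a genuine sample with high probability repeats no dust. Hence $\Pr(\mathcal D)\le1/3+o(1)$ under both distributions.

Now work under $p$, and let $\Gamma=\{i:\lambda_i\le\rho^2\}$. Then

$$
\mu_2(\Gamma)\asymp n\rho^2,\qquad\mu_2(\Gamma)/\mu_2\ge0.9,\qquad\mu_{>2}(\Gamma)\lesssim g^2,\qquad T_4\lesssim g^2=o(n).
$$

Let $m=\lceil C_1L^2(1+g)\rceil$. By (F3) and lemma 8, with probability at least $1/3-o(1)$ the following all hold:

- $\mathcal D$ does not occur and $Z$ contains no new symbol;
- $e_3'\le e_3+m/2$;
- $Z$ satisfies (1) with $c=2$.

The first item gives $f'_{>0}\le f_{>0}$ and $f'_{>1}\le f_{>1}$. Counting samples then shows that $f'_{>2}\ge f_{>2}+m/2$.

Apply lemma 9 with $c=2$ to the symbols that occur at least twice in $X$ and at least three times in $Z$. Comparing its conclusion with (1) gives

$$
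m/10\le O(g^2m/n)+O\big(L^2(1+g)\big).
$$

This is false for large $C_1$.

Finally, let $\beta<1/8$ and $m=1$, so that $g\to0$. With high probability, a genuine sample has $e_3=0$ and $f_{>2}(\Gamma)=0$. So with probability at least $1/3-o(1)$, $Z$ has both properties, contains no new symbol, and $\mathcal D$ does not occur.

On this event $f'_{>2}>f_{>2}$, so some doubleton of $X$ occurs three times in $Z$. The first such doubleton must lie outside $\Gamma$. But it is chosen blindly, so the probability that it exists and lies outside $\Gamma$ is at most $0.1+o(1)$. This is a contradiction. ∎

#### 8.3.6 Proof of Theorem 7

**The bound $O(LM)$ for $1/2\le\beta\le5/6$.** Let $a=n/(100M^2)$. Give one symbol mass $1-a$, and spread the rest evenly over $n^5$ symbols. Apply lemma 2 with $Q$ the point mass at the most frequent symbol in the first half of the sample. With high probability $M\eta_s(Q)\le0.15$, so this distribution belongs to $\mathcal A(n,M)$.

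Up to an event of probability $o(1)$, the number of distinct symbols in $s\le2n$ draws is $1+\mathrm{Bin}(s,a)$. An additional $\lceil LM\rceil$ draws raise its mean by order $Ln/M$, while its standard deviation is $O(n/M)$. By lemma 8, an amplifier adding that many samples would have to produce more distinct symbols than its input has, without using a new symbol. This is impossible.

**The bound $O(L^{1/6}n^{5/6})$ for all $M$.** We count correctly guessed coordinates, as in the lower bound for product models in [2]. Let

$$
k=\big\lfloor(n/(20000L))^{1/3}\big\rfloor,\qquad\Lambda_j=400L(4k+j)^2\quad(1\le j\le k).
$$

For $\varepsilon\in\{\pm1\}^k$, let $p_\varepsilon$ contain $k$ pairs of symbols. Pair $j$ has rates

$$
\Lambda_j/3+\varepsilon_j\sqrt{\Lambda_j}\qquad\text{and}\qquad2\Lambda_j/3-\varepsilon_j\sqrt{\Lambda_j}.
$$

One further symbol takes the remaining mass, which is at least $1/2$.

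The square roots of all the rates are at least $10\sqrt L$ from each other and from zero. By (F1), sorting the symbols by count recovers the labelling with high probability. The oracle can then sample from the distribution itself. So $p_\varepsilon\in\mathcal A(n,M)$ for every $M$.

Draw $\varepsilon$ uniformly, and consider guessing it from $s\in[n,2n]$ samples. The law of the pair totals $t_j$ does not depend on $\varepsilon$. With high probability, $t_j=(s/n)\Lambda_j(1+O(1/k))$ for all $j$. Given the totals, the counts of the first members of the pairs are independent, with laws $\mathrm{Bin}(t_j,\,1/3+\varepsilon_j\Lambda_j^{-1/2})$.

The best guess of $\varepsilon_j$ is a threshold rule. By the Berry–Esseen theorem it is correct with probability

$$
\psi(s)+O(1/k),\qquad\psi(s)=\Phi\big(3\sqrt{s/(2n)}\big),
$$

where $\Phi$ is the standard normal distribution function. With $n+m$ genuine samples, these rules get at least $k\psi(n+m)-O(\sqrt k)$ coordinates right with probability $0.9$.

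Given $n$ samples, the coordinates of $\varepsilon$ are independent under the posterior. Their maximal posterior probabilities are in turn independent given the totals. Two applications of Chebyshev's inequality show that *any* rule gets at most $k\psi(n)+O(\sqrt k)$ coordinates right with probability $0.9$. This includes the rule that amplifies first and then guesses.

For $m\le n$ we have $\psi(n+m)-\psi(n)\gtrsim m/n$. So for $m=\lceil Cn/\sqrt k\rceil$ with $C$ large, every amplifier has error at least $0.8$ on some $p_\varepsilon$. Finally, $n/\sqrt k\asymp L^{1/6}n^{5/6}$. ∎

#### 8.3.7 Proof of Theorem 1

Part 2 follows from theorems 6 and 7. For part 1, there is nothing to prove when $M<n^{1/8}$. In the remaining cases we apply lemma 2 as follows.

- If $n^{1/8}\le M\le\sqrt n$, theorem 5 allows $\lfloor g/L^6\rfloor$ new samples.
- If $\sqrt n<M<\sqrt n\,L^4$, use the previous case with $\lfloor\sqrt n\rfloor$ in place of $M$. This loses a further factor $O(L^4)$.
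- If $M\ge\sqrt n\,L^4$, use theorem 4 with $M'=\min\{M,\lfloor n^{5/6}\rfloor\}$. This allows $\lfloor M'/L^5\rfloor$ new samples.

In each case the error is $o(1)$. The distribution $Q$ is computed from the counts with polynomially many arithmetic operations. ∎
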